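# Sharp uniform almost sure rates for generalized regression with functional continuous time processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maillot and Chesneau (2021) obtained the uniform almost sure rate $h^\eta+\sqrt{\ln T/(T\varphi(h))}$ for kernel regression on a strongly mixing functional process observed on $[0,T]$, where $\varphi$ is the small ball probability. We replace $1/\varphi(h)$ by a variance factor $v(h)$. This factor is never of larger order under their hypotheses, and it can be polynomially smaller, or bounded, when the paths are irregular. For their estimator one further term appears. We determine its exact exponent, which removes the dimension from their bandwidth condition, and we cover some infinite dimensional compact sets. For a median of kernel estimators the further term disappears, any polynomial mixing rate suffices, and no covering condition is needed as long as $\varphi(h)$ exceeds a power of $1/T$. The resulting rates range from the classical one to $\sqrt{\ln T/T}$, and they are minimax.

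**Keywords:** continuous time process; functional regression; strong mixing; superoptimal rate; median of means

**Classification:** 62G08, 62G20, 62M09

## 1. Introduction

Kernel regression on a variable with values in a semi-metric space is a basic tool of functional data analysis, see [13] and [14]. In continuous time, irregular paths carry extra information, and kernel estimators may converge faster than they do for independent data. For vector valued processes this is well documented, see [8], [5], [6], [2] and [3]. For functional regressors, a fast mean square rate was obtained in [10].

Maillot and Chesneau [19, Theorem 3.1] proved that the kernel estimator of a generalized regression function converges uniformly and almost surely at the rate
$$h_T^\eta+\sqrt{\frac{\ln T}{T\varphi(h_T)}}.\tag{1}$$
They assume moments of order $p>4$, mixing coefficients $O(u^{-a})$ with $a>3p/(p-4)$, a compact set of finite covering dimension $d_1$, and a regularly behaved bandwidth such that
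$$T\varphi(h_T)>(\ln T)^{\xi}\Big(\frac{T^{d_1+p_1+2}}{h_T^{d_1}}\Big)^{2\kappa},\qquad \kappa:=\frac{a+p}{(a+1)p},\tag{2}$$
for certain $\xi>1$ and $p_1>0$. The rate (1) is that of discrete time. Their faster rate [19, Theorem 3.2] holds only at a fixed point and in probability.

Among later works, Chaouch and Laïb [9] treat ergodic processes under Markov type conditions. As in [13], their uniform rate is (1) with an entropy in place of $\ln T$. The uniform results of [20] on functional local linear regression and the entropy bounds of [11] require geometric mixing. Under polynomial mixing, the usual conditions involve the dimension even for vector valued data, see [15].

The purpose of this paper is to obtain uniform almost sure rates that exploit continuous time, under polynomial mixing only. We first do so for the estimator of [19], and show that the term which limits its speed cannot be improved. We then remove that term by modifying the estimator, and prove that no estimator does better.

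Section 2 gives the framework and the hypotheses, Section 3 the results, and Section 4 three examples. The proofs are in Section 5, and Section 6 sums up.

## 2. Statistical framework and assumptions

**2.1 Statistical framework.** Let $(X_t,Y_t)_{t\ge0}$ be a jointly measurable process with values in $\mathcal H\times\mathbb R$, where $(\mathcal H,d)$ is a semi-metric space with closed balls $\mathcal B(x,h)$. All the pairs $(X_t,Y_t)$ have the same law, but stationarity is not required. All $\sigma$-fields are completed.

Let $\mathcal C\subset\mathcal H$ be compact, and let $\Psi(y,\cdot)$, $y\in\mathcal S$, be Borel functions such that $\Psi(y,Y_0)$ is integrable. We fix a regular conditional law of $Y_0$ given $X_0$, assumed to exist, and put
$$r(x,y)=E(\Psi(y,Y_0)\mid X_0=x),\qquad \varepsilon_t(y)=\Psi(y,Y_t)-r(X_t,y).$$
For a kernel $K$ and a time interval $I$ of length $|I|$, set
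$$\Delta_t(x,h)=K\Big(\frac{d(x,X_t)}h\Big),\qquad \widehat r_{I,h}(x,y)=\frac{\int_I\Psi(y,Y_t)\Delta_t(x,h)\,dt}{\int_I\Delta_t(x,h)\,dt},$$
with $0/0=0$. The estimator of [19] is $\widehat r_{T,h}:=\widehat r_{[0,T],h}$, up to this convention. We write $\|g\|=\sup_{x\in\mathcal C,\,y\in\mathcal S}|g(x,y)|$.

Our second estimator depends on a constant $B$. Let $n$ be the largest power of two not exceeding $T$, and cut $[0,n]$ into $m=\lceil B\ln n\rceil$ equal intervals $I_1,\dots,I_m$. Let $\mathcal C_h$ be a maximal subset of $\mathcal C$ with mutual distances greater than $2h$, and let $\bar x$ be a point of $\mathcal C_h$ nearest to $x$. Using the lower median, define
$$\widetilde r_{T,h}(x,y)=\operatorname{med}\big(\widehat r_{I_1,h}(\bar x,y),\dots,\widehat r_{I_m,h}(\bar x,y)\big).$$

**2.2 Assumptions.** The letters $C$ and $c$ denote positive constants that may change from line to line. We always assume that there are $c_1\in\,]0,1]$ and $\eta,\beta_1,\beta_2>0$ such that, for $x\in\mathcal C$, $x'\in\mathcal B(x,c_1)$, $y\in\mathcal S$ and $0<h\le c_1$,
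$$|r(x,y)-r(x',y)|\le C\,d(x,x')^\eta,\tag{3}$$
$$P(X_0\in\mathcal B(x,h))\le\beta_2\varphi(h),\qquad E\Delta_0(x,h)\ge\beta_1\varphi(h)>0.\tag{4}$$
We also always assume:

**(K)** $K$ is nonnegative, Lipschitz on $[0,1]$, and zero elsewhere.

In particular $\varphi$ is bounded. The following conditions are used only when mentioned. They are uniform in $x\in\mathcal C$, $y\in\mathcal S$ and $h\le c_1$. We write $P_{s,t}(x,h)=P(X_s,X_t\in\mathcal B(x,h))$, and $N(\nu)$ is the least number of balls of radius $\nu$, centered in $\mathcal C$, that cover $\mathcal C$.

**(D.1)** (a) The process is $\alpha$-mixing, with $\alpha(u)\le Cu^{-a}$ for some $a>0$.

(b) For some $d_2$ and all $u\in\,]0,1[$, the set $\mathcal S$ splits into at most $Cu^{-d_2}$ parts $\mathcal S_k$ with the following property. There are $y_k\in\mathcal S_k$ and a Borel function $\omega_k$ such that $|\Psi(y,\cdot)-\Psi(y_k,\cdot)|\le\omega_k$ for $y\in\mathcal S_k$, and $E\omega_k(Y_0)\le u$.

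(c) We have $|\Psi(y,\cdot)|\le G$, where $EG(Y_0)^p<\infty$ for some $p>1$. Moreover $E(|\Psi(y,Y_0)|\mid X_0)\le C$ when $X_0\in\mathcal B(x,c_1)$.

**(D.2)** (a) $E(|\Psi(y,Y_s)\Psi(y,Y_t)|\mid X_s,X_t)\le C$ when $X_s,X_t\in\mathcal B(x,c_1)$. For some $t_0$, $P_{s,t}(x,h)\le C\varphi(h)^2$ when $|s-t|>t_0$.

(b) $p>2$ and $a':=a(1-2/p)\ge2$.

**(D.3)** $E\varepsilon_0(y)^2<\infty$, and there are $g_0,g_1$, with $g_0$, $g_1$ and $g_0g_1$ integrable on $]0,\infty[$, such that for $s\ne t$
$$|P_{s,t}(x,h)-P(X_0\in\mathcal B(x,h))^2|\le g_0(|s-t|)\varphi(h)^2,$$
$$|E(\varepsilon_s(y)\varepsilon_t(y)\mid X_s,X_t)|\le g_1(|s-t|).$$

**(C)** For some $d_1,\zeta>0$ and all $\nu\in\,]0,1]$, we have $N(\nu)\le C\nu^{-d_1}$ and $K(1)P(|d(x,X_0)-h|\le\nu)\le C\nu^\zeta$.

Conditions (D.1) and (D.2) together are weaker than condition (D.1) of [19]. The proof of [19, Theorem 3.1] uses that $K$ is Lipschitz on $\mathbb R_+$. Then $K(1)=0$, and (C) reduces to their covering condition. That proof also uses the lower bound in (4) when it divides by $E\Delta_0$, so we have made this bound explicit. If $\inf_{[0,1]}K>0$, then (4) is equivalent to their small ball condition.

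Condition (D.3) is their Castellana–Leadbetter type hypothesis for the parametric rate. We have added the integrability of $g_0g_1$, which is used in the proof of [19, Lemma 5.3].

It remains to define the variance factor. Add a symbol $*$ to $\mathcal S$ and put $\varepsilon_t(*)=1$. For $y\in\mathcal S\cup\{*\}$ set
$$f_t(x,y,h)=\varepsilon_t(y)\Delta_t(x,h),\qquad S_I(x,y,h)=\int_I\big(f_t(x,y,h)-Ef_t(x,y,h)\big)\,dt.$$
We denote by $v(h)$ the smallest element of $[1,\infty]$ such that
$$ES_I(x,y,h)^2\le v(h)\varphi(h)^2|I|\quad\text{for } x\in\mathcal C,\ y\in\mathcal S\cup\{*\},\ |I|\ge1.\tag{5}$$

## 3. Results

We begin with the size of $v$. It is governed by the local sojourn time
$$\tau(h)=\sup_{x\in\mathcal C,\,s\ge0}\frac1{\varphi(h)}\int_{|t-s|\le t_0}P_{s,t}(x,h)\,dt\le2t_0\beta_2,$$
which is small when the paths leave small balls quickly.

**Proposition 3.1.** *Under* (D.1) *and* (D.2),
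$$v(h)\le C\Big(\frac{\tau(h)}{\varphi(h)}+\varphi(h)^{-2/a'}\Big)\le\frac{C}{\varphi(h)}.$$
*Under* (D.3), *$v$ is bounded.*

Let $\kappa$ be as in (2), so that $\kappa<1$ when $p>1$. Fix $\delta\in\,]0,1-\kappa[$ and put
$$w_T(h)=\sqrt{\frac{v(h)\ln T}{T}},\qquad e_T(h)=\frac{T^{\kappa+\delta}}{T\varphi(h)},$$
$$\rho(h,\nu)=\frac1{\varphi(h)}\sup_{x\in\mathcal C}\Big\{\frac\nu hP\big(d(x,X_0)\le h+2\nu\big)+K(1)P\big(|d(x,X_0)-h|\le2\nu\big)\Big\},$$
$$R_T(h,\nu)=\rho(h,\nu)+\Big(\frac{N(\nu)}\nu\Big)^{12/(\delta\ln T)}\Big(\min\big\{w_T(h),\sqrt{e_T(h)}\big\}+e_T(h)\Big).$$
Here $\nu$ is a free resolution parameter, and $\rho$ is the cost of discretizing at that resolution.

**Theorem 3.1.** *Under* (D.1) *there is a constant $L$ such that, almost surely, for all large $T$,*
$$\|\widehat r_{T,h}-r\|\le L\big(h^\eta+R_T(h,\nu)\big)$$
*simultaneously for all $\nu\in\{2^{-1},2^{-2},\dots\}$ and $h\in[2\nu,c_1/2]$ with $R_T(h,\nu)\le1/L$.*

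The covering number enters only through a power of order $1/\ln T$. Polynomial covering numbers therefore affect only the constant.

**Corollary 3.1.** *Assume* (D.1) *and* (C). *Let $h_T\to0$, with $h_T\ge T^{-A}$ for some $A$.*

(i) *If $w_T(h_T)+e_T(h_T)\to0$, then*
$$\|\widehat r_{T,h_T}-r\|=O\Big(h_T^\eta+\sqrt{\frac{v(h_T)\ln T}T}+\frac{T^{\kappa+\delta}}{T\varphi(h_T)}\Big)\quad a.s.\tag{6}$$

(ii) *Under* (D.2), *the rate* (1) *holds as soon as $T\varphi(h_T)\ge T^{\theta}$ for some $\theta>2\kappa$.*

Condition (2) implies $T\varphi(h_T)\ge T^{4\kappa}$ and $h_T\ge T^{-A}$ for some $A$. Thus (ii) contains [19, Theorem 3.1], read as explained in Section 2.2, and it needs no regularity of $T\mapsto h_T$. Part (i) gives rates faster than (1), see Section 4.2.

Suppose that $T\varphi(h_T)=T^\theta$ and $\delta$ is small. The last term of (6) is negligible for $\theta>2\kappa$ if $v\asymp1/\varphi$, and for $\theta>\kappa+1/2$ if $v$ is bounded. Both thresholds are exact.

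**Theorem 3.2.** *Let $\kappa<1/2$ and $K(0)>0$. Take $\mathcal H=\mathbb R$, $\mathcal C=[0,1]$, $\Psi(y,z)=z$, $\varphi(h)=h$ and $h_T=T^{\theta-1}$. In each case below there is a process with $r=0$ which satisfies* (4), (C), (D.1) *and has the stated properties.*

(i) *If $0<\theta<2\kappa$: condition* (D.2)(a) *holds, and $\limsup_T\|\widehat r_{T,h_T}\|\big/\sqrt{\ln T/(Th_T)}=\infty$ a.s.*

(ii) *If $0<\theta<\kappa+1/2$: $v$ is bounded, and $\limsup_T\|\widehat r_{T,h_T}\|\big/\sqrt{\ln T/T}=\infty$ a.s.*

The obstruction comes from rare long stays in a single ball, and the median is insensitive to them.

**Theorem 3.3.** *Assume* (D.1)(a), *with any $a>0$. Let $h_T\le c_1/2$ be constant on each interval $[2^k,2^{k+1}[$, with $w_T(h_T)\to0$. Suppose that, for some $A$ and all large $T$, one of the following holds:*

(i) *$\varphi(h_T)\ge T^{-A}$, and* (D.1)(b) *is satisfied;*

(ii) *$h_T\ge T^{-A}$, $N(\nu)\le C\nu^{-d_1}$ for $\nu\le1$, and either $\mathcal S$ is finite or $\Psi(y,z)=\mathbb 1_{\{z\le y\}}$.*

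*Then for every large enough $B$ there is a constant $L$ such that*
$$\limsup_{T\to\infty}\frac{\|\widetilde r_{T,h_T}-r\|}{h_T^\eta+\sqrt{v(h_T)\ln T/T}}\le L\quad a.s.\tag{7}$$

**Corollary 3.2.** *Let $B$ be large enough, and let $h_T\to0$ be constant on each $[2^k,2^{k+1}[$.*

(i) *Under* (D.1) *and* (D.2), *$\widetilde r_{T,h_T}$ has the rate* (1) *whenever $T\varphi(h_T)/\ln T\to\infty$, with no covering assumption on $\mathcal C$.*

(ii) *Under* (D.1)(a), (D.3) *and either alternative of Theorem* 3.3, *the choice $h_T\asymp T^{-1/(2\eta)}$ gives $\|\widetilde r_{T,h_T}-r\|=O(\sqrt{\ln T/T})$ a.s.*

Part (i) dispenses with (2) and with the entropy terms of [9] and [13]. Part (ii) is a uniform and almost sure counterpart of [19, Theorem 3.2].

The median of means goes back to [21]. It has been applied to regression in [1] for independent data and in [18] for $\alpha$-mixing sequences. The uniform bound [18, Theorem 2.6] requires control of the supremum within each block. Here each block is controlled only point by point, through (5).

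The next theorem shows that (7) is optimal, including the logarithm. Take $\mathcal H,\mathcal C,\Psi,\varphi$ as in Theorem 3.2, $K=\mathbb 1_{[0,1]}$, $\eta\in\,]0,1]$ and $\gamma\in[0,1]$. Let $\mathcal P$ be the class of processes such that:

- $X_0$ is uniform on $[0,1]$, and $\alpha(u)=0$ for $u>1$;
- $|r|\le1$, and (3) holds with constant $1$;
- given $X_0$, the noise $\varepsilon_0$ is Gaussian with variance at most $1$;
- $v(h)\le4h^{-\gamma}$.

**Theorem 3.4.** *There is $c>0$ such that, for large $T$, every estimator $\check r_T$ based on $(X_t,Y_t)_{t\le T}$ satisfies*
$$\sup_{P\in\mathcal P}P\Big(\|\check r_T-r\|\ge c\,(\ln T/T)^{\eta/(2\eta+\gamma)}\Big)\ge\frac12.$$

The probability bounds in the proof of Theorem 3.3 are uniform over $\mathcal P$. Hence $\widetilde r_{T,h_T}$ with $h_T\asymp(\ln T/T)^{1/(2\eta+\gamma)}$ attains this rate over $\mathcal P$. Replacing the distance by $|x-x'|^{1/d_1}$, $d_1\ge1$, gives the same statement for $\varphi(h)=h^{d_1}$ and $0\le\gamma\le d_1$. A related scale of mean square minimax rates for densities is due to Blanke and Bosq [2].

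Finally, let $\mathcal S\subset\mathbb R$ and $\Psi(y,z)=\mathbb 1_{\{z\le y\}}$, so that $r(x,y)=F(y|x)$ is the conditional distribution function. Let $\check F$ be either of our estimators, and put $\check u_\vartheta(x)=\inf\{y\in\mathbb R:\check F(y|x)\ge\vartheta\}$.

**Corollary 3.3.** *In this case* (D.1)(b)–(c) *hold automatically, even for $\mathcal S=\mathbb R$. Theorem* 3.3 *applies, and Corollary* 3.1 *applies with $\kappa=1/(a+1)$.*

*Suppose further that, for $x\in\mathcal C$, $\vartheta\in[\vartheta_1,\vartheta_2]$ and $|u|\le u_0$, we have $F(u_\vartheta(x)|x)=\vartheta$, $u_\vartheta(x)+u\in\mathcal S$ and $|F(u_\vartheta(x)+u|x)-\vartheta|\ge c|u|^{\eta_2}$. If $\|\check F-F\|\to0$, then*
$$\sup_{x,\vartheta}|\check u_\vartheta(x)-u_\vartheta(x)|=O\big(\|\check F-F\|^{1/\eta_2}\big).$$

## 4. Examples

**4.1 The classical bandwidth.** Let $\Psi$ be bounded and Lipschitz in $y$, and take $\eta=1$, $\varphi(h)=h^{d_1}$ and $h_T=(\ln T/T)^{1/(2+d_1)}$. Here [19] takes $p_1>2$, so (2) requires $a>d_1^2+7d_1+7$. Corollary 3.1(ii) gives the same rate, for the same estimator, when $a>d_1+1$. In dimension one, $a>15$ becomes $a>2$.

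**4.2 Irregular paths.** As in [19, Section 4.1], let $X_t$ be a bi-Lipschitz image, in a function space, of an $\mathbb R^{d_1}$-valued process $Z_t$, and let $\mathcal C$ be the image of a compact set. Take $K(u)=1-u$ on $[0,1]$. Suppose that the coordinates of $Z$ are independent stationary standard Gaussian processes whose correlation satisfies $1-\varrho(u)^2\ge c\min(1,u^{2H})$, where $Hd_1>1$.

Then $\varphi(h)=h^{d_1}$, and bounding the joint density gives, for $|s-t|\le1$,
$$P_{s,t}(x,h)\le Ch^{d_1}\min\big(1,h^{d_1}|s-t|^{-Hd_1}\big).$$
Thus $\tau(h)\le Ch^{1/H}$. Put $\gamma=d_1-1/H$. If (D.1) and (D.2) hold with $a'\ge2d_1/\gamma$, then $v(h)\le Ch^{-\gamma}$. With suitable bandwidths, almost surely,
$$\|\widetilde r_{T,h_T}-r\|=O\big((\ln T/T)^{\frac{\eta}{2\eta+\gamma}}\big),\qquad \|\widehat r_{T,h_T}-r\|=O\big((\ln T/T)^{\frac{\eta}{2\eta+\gamma}}+T^{-\frac{\eta(1-\kappa-\delta)}{\eta+d_1}}\big).$$
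The best rate given by (1) is $(\ln T/T)^{\eta/(2\eta+d_1)}$. The first bound is always polynomially faster, and so is the second when $\kappa+\delta<\eta/(2\eta+d_1)$.

**4.3 An infinite dimensional compact set.** As in [19, Section 4.2], let $X_t=(Z_{t-1+u}-Z_{t-1})_{u\in[0,1]}$, where $Z$ is a Wiener process, and use the supremum norm. Take $K=\mathbb 1_{[0,1]}$ and the whole Cameron–Martin ball
$$\mathcal C=\Big\{x \text{ absolutely continuous}:\ x(0)=0,\ \int_0^1x'(u)^2\,du\le1\Big\}.$$
It is classical that $\ln N(\nu)\asymp1/\nu$, and that (4) holds with $\varphi(h)=\exp(-\pi^2/(8h^2))$, see [17]. The covering condition of [19] fails. So does the condition $\ln N(\ln T/T)<T\varphi(h_T)/\ln T$ of [9] and [13].

The function $F_x(h)=P(d(x,X_0)\le h)$ is log-concave [4]. Hence the slope of $\ln F_x$ on $[h/2,\infty[$ is at most $-4h^{-1}\ln F_x(h/4)\le Ch^{-3}$. It follows that $\rho(h,\nu)\le C\nu h^{-3}$ for $\nu\le h^3$ and $h\le c_1/2$.

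Assume (D.1), with any $a>0$ and $p>1$, and let $\eta\le1$. Take $h_T=\sqrt{c_0/\ln T}$ with $c_0>\pi^2/(8(1-\kappa))$. For small $\delta$ we have $e_T(h_T)\le T^{-4\delta}$. Choose a dyadic $\nu$ between $M(\ln T)^{-2}$ and $2M(\ln T)^{-2}$, with $M$ so large that the entropy factor in $R_T$ is at most $T^\delta$. Then $R_T(h_T,\nu)=O(h_T)$, and Theorem 3.1 gives
$$\|\widehat r_{T,h_T}-r\|=O\big((\ln T)^{-\eta/2}\big)\quad a.s.$$

## 5. Proofs

Let $U$ and $U'$ be measurable with respect to two $\sigma$-fields whose mixing coefficient is at most $\alpha$. We use the standard inequalities (see [6, Chapter 1])
$$|\mathrm{Cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty,\qquad|\mathrm{Cov}(U,U')|\le C\alpha^{1-2/p}\|U\|_p\|U'\|_p\quad(p>2).\tag{8}$$
If $U,U'$ take finitely many values in the Euclidean unit ball of $\mathbb R^D$, then
$$E\langle U,U'\rangle\le\langle EU,EU'\rangle+8\alpha.\tag{9}$$
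Indeed, put $a_{kl}=P(U=u_k,U'=u_l')-P(U=u_k)P(U'=u_l')$. By (8), $|\sum a_{kl}s_kt_l|\le4\alpha$ for all $s_k,t_l\in[-1,1]$. Grothendieck's inequality, whose real constant is less than $2$ (see [7]), then gives $|\sum a_{kl}\langle u_k,u_l'\rangle|\le8\alpha$. Up to the constant, (9) is due to Dehling and Philipp [12].

We need three lemmas. The first replaces the union bound that produces the dimension in (2). Its proof combines (9) with a stopping argument in the style of Hoffmann-Jørgensen [16]. The second treats the ratio, and the third the discretization.

**Lemma 5.1.** *Let $\mathcal G_1,\dots,\mathcal G_m$ be $\sigma$-fields such that, for each $t$, the mixing coefficient between $\sigma(\mathcal G_i,i\le t)$ and $\sigma(\mathcal G_i,i\ge t+2)$ is at most $\bar\alpha$. For $j=1,\dots,D$, let $V_{ij}$ be centered and $\mathcal G_i$-measurable, with $|V_{ij}|\le b$ and $\sum_iEV_{ij}^2\le s_j^2$. Let $z\ge1$, and let $\ell\ge1$ be an integer. Then, outside an event of probability at most*
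$$60\,\ell\,(2+\log_2D)\,D^{1/\ell}\,(e^{-z}+m\bar\alpha),$$
*we have $\max_{t\le m}|\sum_{i\le t}V_{ij}|\le24\cdot2^\ell(s_j\sqrt z+bz)$ for every $j$.*

**Lemma 5.2.** *Let $x\in\mathcal C$, $y\in\mathcal S$, $h\le c_1$ and $u\le\beta_1/2$. If $|S_I(x,y,h)|$ and $|S_I(x,*,h)|$ are at most $u|I|\varphi(h)$, then $|\widehat r_{I,h}(x,y)-r(x,y)|\le Ch^\eta+2u/\beta_1$.*

Under (D.1), put $G_t=1+G(Y_t)+E(G(Y_t)\mid X_t)$. Then $\|G_t\|_p\le C$ and $|f_t|\le CG_t$.

**Lemma 5.3.** *Assume* (D.1). *Let $x_0\in\mathcal C$ and $h_0\in[2\nu,c_1/2]$. Let $(\mathcal S_k,y_k)$ be as in* (D.1)(b) *at level $u$, or equal to $(\{*\},*)$. There is a function $\Omega_t=\Omega(X_t,Y_t)$ such that*
$$|f_t(x,y,h)-f_t(x_0,y_k,h_0)|\le\Omega_t\le CG_t$$
*whenever $d(x,x_0)\le\nu$, $y\in\mathcal S_k$ and $|h-h_0|\le\nu$, and such that $E\Omega_t\le C(\varphi(h_0)\rho(h_0,\nu)+u)$.*

**Proof of Lemma 5.1.** *Step 1: one sum.* Fix $j$ and omit it from the notation. Let $\lambda=\pm\sqrt z/(s+b\sqrt z)$, so that $|\lambda|b\le1$ and $\lambda^2s^2\le z$. Put
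$$\mu_i=E(e^{\lambda V_i}\mid\mathcal G_1,\dots,\mathcal G_{i-2}).$$
We have $E\mu_i\le1+\lambda^2EV_i^2$. Applying (8) to $e^{\lambda V_i}$ and the sign of $\mu_i-E\mu_i$ gives $E|\mu_i-E\mu_i|\le4e\bar\alpha$. So $\sum_i|\mu_i-E\mu_i|\le1$ outside an event of probability at most $4em\bar\alpha$. In that case, since $\ln\mu_i\le\mu_i-1$, the sum of $\ln\mu_i$ over any set of indices is at most $z+1$.

Along the indices of a given parity, the partial products of $e^{\lambda V_i}/\mu_i$ form a positive martingale of mean one. They stay below $e^z$ with probability at least $1-e^{-z}$. When both events occur, the partial sums of $\lambda V_i$ along that parity are at most $3z$.

Set $Z_{ij}=V_{ij}/(6(s_j\sqrt z+bz))$, so that $|Z_{ij}|\le1$. Using both parities and both signs, we obtain
$$P\Big(\max_t\Big|\sum_{i\le t}Z_{ij}\Big|>1\Big)\le p_0:=4e^{-z}+22m\bar\alpha.\tag{10}$$

*Step 2: all the sums.* Let $O_j(s,t)=\max_{s\le u\le u'\le t}|\sum_{u<i\le u'}Z_{ij}|$, with $O_j(s,t)=0$ if $s\ge t$. Put $\lambda_k=2^{k+2}-2$, so that $\lambda_{k+1}=2\lambda_k+2$, and
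$$\Gamma_k=\{j:O_j(0,m)>\lambda_k\}.$$
It suffices to bound $P(\Gamma_\ell\ne\emptyset)$. If $\Gamma_\ell\neq\emptyset$, then $D\ge|\Gamma_0|\ge\dots\ge|\Gamma_\ell|\ge1$. So for some $0\le k<\ell$ and some $M\in\{1,2,4,\dots,2^{\lceil\log_2D\rceil}\}$, the event
$$F_{k,M}=\big\{M/2<|\Gamma_k|\le M,\ \ |\Gamma_{k+1}|\ge D^{-1/\ell}|\Gamma_k|\big\}$$
occurs.

Fix $k$ and $M$. The sets $A_t=\{j:O_j(0,t)>\lambda_k\}$ and $A_t'=\{j:O_j(t+1,m)>\lambda_k\}$ are contained in $\Gamma_k$. Define vectors of $\mathbb R^D$ by
$$U_t=\mathbb 1_{A_t\setminus A_{t-1}}\mathbb 1_{\{|A_t|\le M\}},\qquad U_t'=\mathbb 1_{A_t'}\mathbb 1_{\{|A_t'|\le M\}},$$
and put $W=\sum_{t=1}^m\langle U_t,U_t'\rangle$.

Let $j\in\Gamma_{k+1}$, and let $t$ be the first index with $j\in A_t$. Then
$$2\lambda_k+2<O_j(0,m)\le O_j(0,t-1)+2+O_j(t+1,m),$$
so $j\in A_t'$. Consequently $W\ge|\Gamma_{k+1}|>D^{-1/\ell}M/2$ on $F_{k,M}$.

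The vector $U_t$ depends only on the indices $i\le t$, and $U_t'$ only on the indices $i\ge t+2$. Both have norm at most $\sqrt M$. By (10), every coordinate of $EU_t'$ is at most $p_0$. Since $A_t$ increases with $t$, the coordinates of $\sum_tU_t$ add up to at most $M$. Thus (9) gives
$$EW\le M(p_0+8m\bar\alpha).$$
Markov's inequality yields $P(F_{k,M})\le2D^{1/\ell}(p_0+8m\bar\alpha)$. Summing over $k$ and $M$ proves the lemma. □

**Proof of Lemma 5.2.** By (4), $\int_I\Delta_t\,dt\ge\beta_1|I|\varphi(h)/2$. Since $Ef_t(x,y,h)=0$ for $y\in\mathcal S$,
$$\widehat r_{I,h}(x,y)-r(x,y)=\frac{S_I(x,y,h)+\int_I(r(X_t,y)-r(x,y))\Delta_t\,dt}{\int_I\Delta_t\,dt},$$
and (3) concludes. □

**Proof of Lemma 5.3.** Put $d_t=d(x_0,X_t)$. If $d_t>h_0+2\nu$, both kernels vanish. Otherwise $|d(x,X_t)/h-d_t/h_0|\le6\nu/h_0$. The function $K-K(1)\mathbb 1_{[0,1]}$ is Lipschitz on $\mathbb R_+$, so
$$|\Delta_t(x,h)-\Delta_t(x_0,h_0)|\le\chi_t:=C\frac\nu{h_0}\mathbb 1_{\{d_t\le h_0+2\nu\}}+K(1)\mathbb 1_{\{|d_t-h_0|\le2\nu\}}.$$
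We may assume $\omega_k\le2G$, and we take $\omega_k=0$ for the symbol $*$. Then
$$\Omega_t=\|K\|_\infty\big(\omega_k(Y_t)+E(\omega_k(Y_t)\mid X_t)\big)+|\varepsilon_t(y_k)|\chi_t$$
has the required properties. Indeed, $\chi_t$ vanishes unless $X_t\in\mathcal B(x_0,c_1)$, and there $E(|\varepsilon_t(y_k)|\mid X_t)\le C$. □

**Proof of Proposition 3.1.** Assume (D.1) and (D.2). Let $g_t$ be any of $\Psi(y,Y_t)\Delta_t$, $r(X_t,y)\Delta_t$ and $\Delta_t$. We have $|\mathrm{Cov}(g_s,g_t)|\le C(P_{s,t}(x,h)+\varphi(h)^2)$, and (8) gives $|\mathrm{Cov}(g_s,g_t)|\le C|s-t|^{-a'}$. Therefore
$$\frac1{|I|}\mathrm{Var}\int_Ig_t\,dt\le C\Big(\tau(h)\varphi(h)+\varphi(h)^2+\int_0^\infty\min(\varphi(h)^2,u^{-a'})\,du\Big).$$
The last integral is at most $C\varphi(h)^{2-2/a'}$, and the first claim follows.

Assume (D.3). For $y\in\mathcal S$ we have $|Ef_sf_t|\le Cg_1(|s-t|)(1+g_0(|s-t|))\varphi(h)^2$, which is integrable in $s-t$. For $y=*$, write
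$$\Delta_t=K(1)\mathbb 1_{\mathcal B(x,h)}(X_t)-\int_0^1K'(u)\mathbb 1_{\mathcal B(x,uh)}(X_t)\,du.$$
The variance of $\int_I\mathbb 1_{\mathcal B(x,uh)}(X_t)\,dt$ is at most $C|I|\varphi(uh)^2$, and (4) gives $\varphi(uh)\le C\varphi(h)$. Minkowski's inequality concludes. □

**Proof of Theorem 3.1.** Let $n$ be a large power of two. We treat all $T\in\,]n/2,n]$ at once.

Since $e_T(h)\ge1/T$ for large $T$, the condition $R_T(h,\nu)\le1$ forces
$$\ln(N(\nu)/\nu)\le(\ln n)^2.\tag{11}$$
Only $O((\ln n)^2)$ dyadic values of $\nu$ satisfy (11). Fix one of them.

*Step 1: cells.* Cover $\mathcal C$ by $N(\nu)$ balls of radius $\nu$. Split $\mathcal S$ according to (D.1)(b) with $u=1/n$, and add the part $\{*\}$. Cut $[2\nu,c_1/2]$ into at most $1/\nu$ intervals of length at most $\nu$. The products of these sets are the cells, which we index by $j$.

In cell $j$, let $x_j$ be the center of the ball and $y_j$ the marked point. Put $\Phi(h)=n\varphi(h)R_n(h,\nu)\ge1$, and choose $h_j$ in the interval so that $\Phi(h_j)\le2\Phi(h)$ for every $h$ in that interval. We attach two processes to the cell: $f_t(x_j,y_j,h_j)$ and the process $\Omega^j_t$ of Lemma 5.3. The total number of processes is $D\le Cn^{d_2}N(\nu)/\nu$.

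*Step 2: blocks and truncation.* We balance the block length and the truncation level as in Rio's Fuk–Nagaev inequality [22]. Put
$$m=\lceil n^{a/(a+1)-\delta/4}\rceil,\qquad q=n/m,\qquad b=n^{\kappa+\delta/2}.$$
Since $p\kappa=1+(p-1)/(a+1)$, we have
$$m\,\alpha(q)+m(q/b)^p\le Cn^{-\delta/4}.\tag{12}$$
Cut $[0,n]$ into intervals $I_1,\dots,I_m$ of length $q$, and let $\mathcal G_i$ be generated by the process on $I_i$. The variables $W_i=\int_{I_i}G_t\,dt$ satisfy $\|W_i\|_p\le Cq$. By (12), the event $\mathcal E=\{\max_iW_i\le b\}$ has probability $1-O(n^{-\delta/4})$, and $\sum_iE(W_i\mathbb 1_{\{W_i>b\}})\le Cb$.

Each of the $D$ processes $g$ satisfies $|g_t-Eg_t|\le CG_t$. Put
$$U_i=\mathbb 1_{\{W_i\le b\}}\int_{I_i}(g_t-Eg_t)\,dt,\qquad V_i=U_i-EU_i.$$
Then $|V_i|\le Cb$ and $\sum_i|EU_i|\le Cb$. On $\mathcal E$ an incomplete block contributes at most $Cb$, so
$$\sup_{T\le n}\Big|\int_0^T(g_t-Eg_t)\,dt\Big|\le\max_t\Big|\sum_{i\le t}V_i\Big|+Cb.\tag{13}$$
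Moreover $EV_i^2\le EU_i^2\le\min\{\mathrm{Var}\int_{I_i}g_t\,dt,\ Cbq\,E|g_0|\}$. For the first process of cell $j$, this gives
$$\sum_iEV_i^2\le s_j^2:=Cn\min\{v(h_j)\varphi(h_j)^2,\ b\varphi(h_j)\}.$$
For the second process it gives $\sum_iEV_i^2\le Cbn\,E\Omega_0^j$.

*Step 3: deviations.* Apply Lemma 5.1 with $z=\ln n$ and $\ell=\lceil8\ln D/(\delta\ln n)\rceil$. Then
$$D^{1/\ell}\le n^{\delta/8},\qquad4^\ell\le C(N(\nu)/\nu)^{12/(\delta\ln n)}.$$
By (11) and (12), the exceptional event has probability $O((\ln n)^3n^{-\delta/8})$.

For $(x,y,h)$ in cell $j$, Lemma 5.3 gives
$$|S_{[0,T]}(x,y,h)|\le|S_{[0,T]}(x_j,y_j,h_j)|+\Big|\int_0^T(\Omega_t^j-E\Omega_t^j)\,dt\Big|+2nE\Omega_0^j.$$
Note that $2^\ell\sqrt{bnE\Omega_0^j\ln n}\le nE\Omega_0^j+4^\ell b\ln n$. On $\mathcal E$, and outside the exceptional event, (13) therefore yields
$$|S_{[0,T]}(x,y,h)|\le C\big(nE\Omega_0^j+4^\ell(s_j\sqrt{\ln n}+b\ln n)\big)\le C\Phi(h_j)\le2C\Phi(h).$$
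The second inequality uses the bound on $E\Omega_0^j$ from Lemma 5.3, and $b\ln n\le n^{\kappa+\delta}$. Since $R_T$ is nonincreasing in $T\ge3$, we also have $\Phi(h)\le2T\varphi(h)R_T(h,\nu)$.

After summation over $\nu$, the total exceptional probability is $O((\ln n)^5n^{-\delta/8})$. This is summable along the powers of two. The Borel–Cantelli lemma and Lemma 5.2 finish the proof. □

**Proof of Corollary 3.1.** In (i) we have $\varphi(h_T)\ge1/T$ for large $T$. Hence (C) gives $\rho(h_T,\nu)\le CT(\nu T^A+\nu^\zeta)$. Take a dyadic $\nu\asymp T^{-A'}$, with $A'$ so large that this bound is at most $1/T$. The entropy factor in $R_T$ is then bounded, which proves (6).

For (ii), choose $\delta\le\theta/2-\kappa$. Then $e_T(h_T)\le(T\varphi(h_T))^{-1/2}$, and Proposition 3.1 bounds $v$. □

**Proof of Theorem 3.2.** *Parameters.* For $\lambda\in\,]0,1[$, put $\sigma=\lambda/(a+1)$ and $\mu=\lambda a/((a+1)p)$, so that $\sigma+\mu=\lambda\kappa$. We choose $\lambda$ so that
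$$\sigma+2\mu\le\theta<2\lambda\kappa\ \text{ in case (i)},\qquad2\lambda\kappa\le\theta<\lambda\kappa+\tfrac12\ \text{ in case (ii)}.\tag{14}$$
In case (i), any $\lambda$ slightly above $\theta/(2\kappa)$ works. In case (ii), take $\lambda\kappa$ strictly between $\max(0,\theta-1/2)$ and $\min(\theta/2,\kappa)$.

Put $\tilde p=(1-\sigma)/\mu>p>2$. Let $Q$ be the symmetric law with $Q(]u,\infty[)=u^{-\tilde p}/2$ for $u\ge1$. Choose $c_0\in\,]0,1]$ such that $K\ge K(0)/2$ on $[0,c_0]$. For $n=2,4,8,\dots$, let $q_n$ be the largest power of two not exceeding $n^\sigma$, and set
$$\pi_n=q_n/n\le\tfrac12,\qquad M_n=(2\pi_n)^{-1/\tilde p}\asymp n^\mu,\qquad k_n=\lceil1/(c_0h_n)\rceil.$$
Thus $Q(]M_n,\infty[)=\pi_n$.

*Construction.* Cut $[n/2,n[$ into blocks of length $q_n$. All blocks are independent. Each is *special* with probability $\pi_n$, and *ordinary* otherwise. For an ordinary block put $J=[0,1[$. For a special block, let $J$ be uniform among the $k_n$ equal subintervals of $[0,1[$.

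For each unit interval $[i,i+1[$ of the block, draw independently a uniform point $U_i\in J$ and a variable $\xi_i$. The law of $\xi_i$ is $Q$ conditioned on $]M_n,\infty[$ if the block is special, and on $]-\infty,M_n]$ otherwise. On $[i,i+1[$ put $Y_t=\xi_i$. In case (i) put $X_t=U_i$. In case (ii), let $X_t$ start at $U_i$ and go once round $J$, viewed as a circle, at constant speed. The time interval $[0,1[$ is an ordinary block, with $\xi_0$ of law $Q$.

*Hypotheses.* For every $t$, $X_t$ is uniform, and $Y_t$ has law $Q$ and is independent of $X_t$. This gives $r=0$, (4), (C) and (D.1)(b)–(c).

A past and a future at distance $u\ge1$ are independent unless they meet a common block, in which case $u\le q_n$. They are then independent given that this block is ordinary. So their mixing coefficient is at most $3\pi_n\le3q_n^{-a}\le3u^{-a}$.

In case (i), let $s,t$ lie in different unit intervals of one block. The density of $(X_s,X_t)$ lies between $1/2$ and $1+\pi_nk_n$, and
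$$E(|Y_sY_t|\mid X_s,X_t)\le C(1+\pi_nk_nM_n^2).$$
Both upper bounds are $O(1)$ by (14). The other positions of $s,t$ are immediate, so (D.2)(a) holds.

In case (ii), by independence of the blocks, it suffices to prove $\mathrm{Var}\,Z\le Ch^2|I|$ for $Z=\int_If_t\,dt$ and any subinterval $I$ of a block. Let $O$ be the time spent in $\mathcal B(x,h)$ during $I$. Given the type of the block, its mean is at most $2h|I|$.

In an ordinary block, the unit intervals contribute independently, and each contributes at most $2h$ to $O$. So the conditional variance of $Z$ is at most $Ch^2|I|$, and its conditional mean $z_0$ satisfies $|z_0|\le Ch|I|$. In a special block $O\le2hk_nq_n$, so the conditional second moment of $Z$ is at most $CM_n^2k_nq_nh^2|I|$. Hence, by (14),
$$\mathrm{Var}\,Z\le E(Z-z_0)^2\le Ch^2|I|\,(1+\pi_nq_nk_nM_n^2)\le Ch^2|I|\,(1+n^{2\lambda\kappa-\theta})\le Ch^2|I|.$$

*Lower bound.* The events "$[n/2,n[$ contains a special block" are independent and have probability at least $1-e^{-1/2}$. Almost surely, infinitely many of them occur. Let $x_n$ be the center of $J$ for the first such block, and $x_n=0$ if there is none. When there is one, the special blocks contribute at least $K(0)q_nM_n/2\ge cn^{\lambda\kappa}$ to the numerator of $\widehat r_{n,h_n}(x_n)$, because none of them contributes negatively.

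Now condition on all the types and all the intervals $J$. The ordinary part of the numerator has mean
$$O\Big(h_n\sum_{n'\le n}n'\pi_{n'}M_{n'}\Big)=o(n^{\lambda\kappa}),$$
where $n'$ runs over the powers of two. Its variance is $O(n^\theta)$ in case (i) and $O(n^{2\theta-1})$ in case (ii). By (14), Chebyshev's inequality and the Borel–Cantelli lemma, this part is almost surely $o(n^{\lambda\kappa})$.

The ordinary part of the denominator has conditional mean and variance $O(n^\theta)$. The total length of the special blocks in $[0,n]$ has mean $O(n^\sigma)$, and $\sigma<\theta$. So the denominator is almost surely $O(n^\theta)$.

It follows that $\widehat r_{n,h_n}(x_n)\ge cn^{\lambda\kappa-\theta}$ infinitely often. By (14), the exponent exceeds $-\theta/2$ in case (i) and $-1/2$ in case (ii). □

**Proof of Theorem 3.3.** It suffices to consider $T=n$, a large power of two. Write $h=h_n$ and $q=n/m$.

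The balls $\mathcal B(x,h)$, $x\in\mathcal C_h$, are disjoint, and by (4) each has probability at least $c\varphi(h)$. Thus $|\mathcal C_h|\le C/\varphi(h)$. We also have $|\mathcal C_h|\le N(h)$. Under either alternative, therefore, $|\mathcal C_h|\le n^C$.

For each $x\in\mathcal C_h$ we can split $\mathcal S$ into at most $n^C$ parts $\mathcal S_k$, with points $y_k$ and majorants $\omega_k$ as in (D.1)(b), such that
$$E\big(\omega_k(Y_0)\Delta_0(x,h)\big)\le C\varphi(h)/n.$$
Under (i), take $u=n^{-A-1}$ in (D.1)(b). If $\mathcal S$ is finite, take singletons. For indicators, use the partition constructed in the proof of Corollary 3.3, with $u=1/n$, for the law of $Y_0$ under the probability $\Delta_0\,dP/E\Delta_0$.

There are $D\le n^C$ pairs $j=(x,k)$. For each of them put
$$\xi_{ij}=|S_{I_i}(x,*,h)|+|S_{I_i}(x,y_k,h)|+\int_{I_i}\big(\omega_k(Y_t)+E(\omega_k(Y_t)\mid X_t)\big)\Delta_t(x,h)\,dt.$$
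This variable dominates $|S_{I_i}(x,y,h)|$ for all $y\in\mathcal S_k\cup\{*\}$. By (5), $E\xi_{ij}\le C_0\varphi(h)\sqrt{v(h)q}$ for a constant $C_0$. Call block $i$ *bad* for $j$ if $\xi_{ij}>4C_0\varphi(h)\sqrt{v(h)q}$. This has probability at most $1/4$.

Apply Lemma 5.1 to the centered indicators of these events, with $b=1$, $s_j^2=m$, $z=\ln n$ and $\bar\alpha=\alpha(q)$. Put $a_0=\min(a,1)$. Choose $\ell$, independently of $n$ and $B$, so that $D^{1/\ell}\le n^{a_0/4}$. For large $n$ we have $m\alpha(q)\le n^{-a_0/2}$. So outside an event of probability $O(n^{-a_0/4}\ln n)$, every $j$ has at most
$$m/4+24\cdot2^\ell(\sqrt{m\ln n}+\ln n)$$
bad blocks. This is less than $m/2$ when $B$ is large enough.

We have $\sqrt{v(h)/q}\le C\sqrt B\,w_n(h)\to0$, so Lemma 5.2 applies to every block that is not bad. For each $x\in\mathcal C_h$ and $y\in\mathcal S$, more than half of the values $\widehat r_{I_i,h}(x,y)$ thus lie within $C(h^\eta+\sqrt B\,w_n(h))$ of $r(x,y)$. So does their median.

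For a general $x\in\mathcal C$ we have $d(x,\bar x)\le2h\le c_1$, which by (3) adds at most $Ch^\eta$. The Borel–Cantelli lemma concludes. □

**Proof of Corollary 3.2.** Combine Theorem 3.3 with Proposition 3.1. In part (i), $\varphi(h_T)\ge1/T$ for large $T$, so the first alternative holds. □

**Proof of Theorem 3.4.** Put $k=\lceil(16T/\ln T)^{1/(2\eta+\gamma)}\rceil$. Cut $[0,1[$ into equal intervals $J_1,\dots,J_k$, and cut time into periods of length $t_k=k^{\gamma-1}\le1$. Let $\psi(x)$ be the distance from $kx$ to $\mathbb Z$.

For each period, draw independently a uniform index $\iota$, a uniform point of $J_\iota$ and a standard Gaussian variable $Z$. Let $X_t$ go once round $J_\iota$ at constant speed, starting from that point. Under $P_j$, $0\le j\le k$, put
$$Y_t=\big(Z+k^{-\eta}\mathbb 1_{\{\iota=j\}}\big)\psi(X_t).$$
For $j\ge1$ the regression function is $r_j=k^{-\eta}\psi\mathbb 1_{J_j}$. It satisfies
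$$|r_j(x)-r_j(x')|\le k^{-\eta}\min(1,k|x-x'|)\le|x-x'|^\eta.$$

Let $O$ be the time spent in $\mathcal B(x,h)$ during a subinterval $I$ of a period. Then $O\le t_k\min(1,2hk)\le(2h)^{1-\gamma}$ and $EO\le2h|I|$, so $EO^2\le4h^{2-\gamma}|I|$. The noise integral over $I$ is at most $|Z|O$ in absolute value, and $Z$ is independent of $O$. Since the periods are independent, $v(h)\le4h^{-\gamma}$. Hence $P_j\in\mathcal P$.

The observations are a fixed function of at most $2T/t_k$ independent triples, each consisting of the index, the starting point and the coefficient of $\psi$. For one triple, the Kullback divergence of $P_j$ from $P_0$ is $k^{-2\eta}/(2k)$. For large $T$, the total divergence is therefore at most
$$Tk^{-2\eta-\gamma}\le\frac{\ln T}{16}\le\frac{\ln k}4.$$
By Fano's inequality [23], every test between $P_1,\dots,P_k$ has maximal error probability at least $3/4-\ln2/\ln k\ge1/2$. The functions $r_1,\dots,r_k$ are at mutual distance $k^{-\eta}/2$. So, for some $j$, $\|\check r_T-r_j\|\ge k^{-\eta}/4$ with $P_j$-probability at least $1/2$. □

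**Proof of Corollary 3.3.** Condition (D.1)(c) holds for every $p$, and $\kappa\to1/(a+1)$ as $p\to\infty$.

Given any law on $\mathbb R$, with distribution function $F_0$, take the nonempty sets $\mathcal S_k=\{y\in\mathcal S:ku\le F_0(y)<(k+1)u\}$. There are at most $2/u$ of them. Let $\omega_k$ be the indicator of the union of the intervals $]y,y']$ with $y,y'\in\mathcal S_k$. This set is an increasing countable union of intervals of mass less than $u$, which proves (D.1)(b).

Finally, $\check F(\cdot|x)$ is nondecreasing. If $0<u\le u_0$ and $cu^{\eta_2}>\|\check F-F\|$, then
$$\check F(u_\vartheta(x)-u|x)<\vartheta<\check F(u_\vartheta(x)+u|x).$$
Hence $|\check u_\vartheta(x)-u_\vartheta(x)|\le u$. □

## 6. Summary

The uniform almost sure rate for generalized regression in continuous time is governed by the variance factor $v(h)$, which can be much smaller than $1/\varphi(h)$. For the estimator of [19] there is one further term, whose exponent is exact. A median of kernel estimators avoids this term under any polynomial mixing rate and attains the minimax rates, down to $\sqrt{\ln T/T}$. The results extend to conditional distribution functions and quantiles. We have not settled the behavior exactly at the thresholds of Theorem 3.2, nor the choice of the bandwidth when $\eta$ and $v$ are unknown.

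## References

[1] Ben-Hamou A., Guyader A., *On deviation probabilities in non-parametric regression with heavy-tailed noise*, arXiv:2301.10498.

[2] Blanke D., Bosq D., *A family of minimax rates for density estimators in continuous time*, Stochastic Anal. Appl. **18** (2000), 871–900.

[3] Blanke D., Bosq D., *Regression estimation and prediction in continuous time*, J. Japan Statist. Soc. **38** (2008), 15–26.

[4] Borell C., *Convex measures on locally convex spaces*, Ark. Mat. **12** (1974), 239–252.

[5] Bosq D., *Parametric rates of nonparametric estimators and predictors for continuous time processes*, Ann. Statist. **25** (1997), 982–1000.

[6] Bosq D., *Nonparametric Statistics for Stochastic Processes*, Springer, New York, 1998.

[7] Braverman M., Makarychev K., Makarychev Y., Naor A., *The Grothendieck constant is strictly smaller than Krivine's bound*, Forum Math. Pi **1** (2013), e4.

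[8] Castellana J. V., Leadbetter M. R., *On smoothed probability density estimation for stationary processes*, Stochastic Process. Appl. **21** (1986), 179–193.

[9] Chaouch M., Laïb N., *Generalized regression operator estimation for continuous time functional data processes with missing at random response*, arXiv:2106.09769.

[10] Chesneau C., Maillot B., *Superoptimal rate of convergence in nonparametric estimation for functional valued processes*, Int. Sch. Res. Notices (2014).

[11] Dedecker J., Kroll M., Merlevède F., Wendler M., *The empirical process of strongly mixing data*, arXiv:2612.26461.

[12] Dehling H., Philipp W., *Almost sure invariance principles for weakly dependent vector-valued random variables*, Ann. Probab. **10** (1982), 689–701.

[13] Ferraty F., Laksaci A., Tadj A., Vieu P., *Rate of uniform consistency for nonparametric estimates with functional variables*, J. Statist. Plann. Inference **140** (2010), 335–352.

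[14] Ferraty F., Vieu P., *Nonparametric Functional Data Analysis*, Springer, New York, 2006.

[15] Hansen B. E., *Uniform convergence rates for kernel estimation with dependent data*, Econometric Theory **24** (2008), 726–748.

[16] Hoffmann-Jørgensen J., *Sums of independent Banach space valued random variables*, Studia Math. **52** (1974), 159–186.

[17] Li W. V., Shao Q.-M., *Gaussian processes: inequalities, small ball probabilities and applications*, Handbook of Statistics 19, North-Holland, Amsterdam, 2001, 533–597.

[18] Lovas A., Tukora M., *Robust nonparametric methods for α-mixing sequences via median-of-means*, arXiv:2610.15974.

[19] Maillot B., Chesneau C., *Generalized regression estimation for continuous time processes with values in functional spaces*, Comment. Math. Univ. Carolin. **62** (2021), 461–481.

[20] Matsuoka D. H., Torrent H. da S., *Strong consistency of the local linear estimator for a generalized regression function with dependent functional data*, arXiv:2603.04690.

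[21] Nemirovsky A. S., Yudin D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[22] Rio E., *Théorie asymptotique des processus aléatoires faiblement dépendants*, Springer, Berlin, 2000.

[23] Tsybakov A. B., *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
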